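# Complexity control from the sample alone: an observable expansion of the sample error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample error of regularized least squares with bounded outputs. We show that, taken with its sign, it equals a normal variable times an observable scale, up to an observable remainder. This holds for every Mercer kernel, every distribution, every sample size and every regularization parameter. The leading constant is exact, and the complexity of the hypothesis space enters only the remainder, through the residuals, leverages and supremum norms of the fits. Examples show that each term of the remainder is needed. As consequences, we sharpen the covering number bound of Jalnapurkar and later effective dimension bounds, and obtain a rule for choosing the regularization parameter.

**Keywords.** Sample error; regularization; leverage; covering number; normal approximation.

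## 1. Introduction

Given $m$ observations, regularized least squares returns the function $\hat f$ that minimizes the empirical error plus a penalty $\gamma\|f\|_{\mathcal H}^2$. With unlimited data it would return a function $f_\gamma$. The price of limited data is the *sample error* $|\mathcal D|$, where
$$\mathcal D:=\mathcal E(\hat f)-\mathcal E(f_\gamma)$$
and $\mathcal E$ is the expected square loss. We ask how much of this price can be read off the sample.

### 1.1 *Computable vs. accurate bounds*

Jalnapurkar (2006, theorem 1), repairing an argument of Cucker & Smale (2002), proved that with confidence $1-\delta$,
$$|\mathcal D|\le 2\varepsilon_0+2C\gamma^{-1/2}(2\varepsilon_0)^{1/2},\qquad\text{where }\ 2E(\gamma,\varepsilon_0)e^{-m\varepsilon_0^2/(2M_\gamma^4)}=\delta. \tag{1}$$
Here $E$ bounds a covering number of the ball of radius $C/\gamma$, and $M_\gamma$ bounds the residuals of all functions in that ball. This bound needs no knowledge of the input distribution, but it cannot decay faster than $M_\gamma\gamma^{-1/2}m^{-1/4}$.

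Later work estimates $\hat f-f_\gamma$ directly; see Smale & Zhou (2007), Caponnetto & De Vito (2007), Hsu *et al* (2014) and Fischer & Steinwart (2020). Let $A(\gamma)$ be the squared $L^2$ distance from $f_\gamma$ to the regression function. Then
$$|\mathcal D|\le 2\sqrt{A(\gamma)}\,\|\hat f-f_\gamma\|+\|\hat f-f_\gamma\|^2. \tag{2}$$
In favourable cases $\|\hat f-f_\gamma\|^2$ is of order $d/m$, with $d$ an effective dimension, and (2) gives $\sqrt{A(\gamma)d/m}+d/m$. These estimates need $m\gamma$ to be large, or else a condition on the unknown input distribution.

Other approaches have other restrictions. Steinwart *et al* (2009) clip the estimator. The data-dependent bounds of Bartlett *et al* (2005) require a class that is uniformly bounded in advance. Saumard (2012) works under consistency in the supremum norm, and Misiakiewicz & Saeed (2024) under concentration assumptions on the features. Closest to our aim, Blanchard *et al* (2019) use the empirical effective dimension, for regression functions in $\mathcal H$ and for $m\gamma$ above a logarithmic threshold. Gaussian approximation of $\hat f$ itself is studied by Singh & Vijaykumar (2023).

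### 1.2 *What the sample reveals*

We prove (theorem 1) that with confidence $1-\delta$,
$$\Big|\mathcal D-\frac{2s}{\sqrt m}\,W\Big|\le C\,\frac{V+L^2(d_*+\tau)}{m},$$
where $W$ is standard normal and $C$ is an absolute constant. The quantities $s,V,d_*,L$ are computed from the sample. The first is an empirical standard deviation, and the second is a leverage-weighted sum of squares. The third counts the degrees of freedom spent on points of high leverage. The last measures the supremum norm of the fits when at most $k$ observations are deleted. The confidence term $\tau$ is $1/\delta$ for $k=0$, and is of order $\log(1/\delta)$ for $k\approx\log(1/\delta)$.

The only assumption on the distribution is that the outputs are bounded, and no relation between $m$ and $\gamma$ is required. We know of no earlier result of this kind. Compared with (1), the supremum over a whole ball is replaced by the size of the fitted functions. Compared with (2), the dimension disappears from the square root.

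The gain also appears in deterministic bounds. For the kernel $e^{-|x-x'|}$ on $[0,1]$ with $\gamma=1/m$, we obtain order $m^{-1/2}$ uniformly over all distributions. The route through (2) gives $m^{-1/4}$, even if its hypotheses are granted.

### 1.3 *Organization*

In §2 we define the observable quantities and state the inequalities that we borrow. In §3 we derive the theorem and use it to choose $\gamma$. The lower bounds are in §3.1, and the deterministic consequences are in §3.2. Open questions are collected in §4.

## 2. Formulating the problem

Let $\mathcal X$ be a compact subset of a Euclidean space, and let $\mathcal H$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $\mathcal X$. This includes every finite dimensional inner product space of continuous functions. Let $Z_i=(X_i,Y_i)$, $1\le i\le m$, be independent with an arbitrary distribution $\rho$ on $\mathcal Z=\mathcal X\times[-M,M]$, where $M>0$.

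For a function $\psi$ on $\mathcal Z$ and a set $J$ of deleted indices, write
$$P\psi=\int\psi\,d\rho,\qquad P_J\psi=\frac1m\sum_{i\notin J}\psi(Z_i),\qquad P_m=P_\emptyset .$$
Put $\mathcal E(f)=P(y-f)^2$, $\mathcal E_{\mathbf Z}(f)=P_m(y-f)^2$ and $\|f\|^2=Pf^2$. Let $f_\rho$ be the conditional mean of the output. We give $\mathcal H$ the equivalent inner product
$$\langle u,h\rangle_\gamma=P(uh)+\gamma\langle u,h\rangle_{\mathcal H}.$$

We fit the outputs, and then fit the residuals (Tukey's "twicing"):
$$f_J=\arg\min_{f\in\mathcal H}\{P_J(y-f)^2+\gamma\|f\|_{\mathcal H}^2\},\qquad g_J=\arg\min_{g\in\mathcal H}\{P_J(y-f_J-g)^2+\gamma\|g\|_{\mathcal H}^2\}.$$
Write $\hat f=f_\emptyset$, $\hat g=g_\emptyset$ and $\hat r=y-\hat f$. Replacing $P_J$ by $P$ defines $f_\gamma$ and $g_\gamma$, and we set $A(\gamma)=\|f_\gamma-f_\rho\|^2$. The normal equations are
$$P_J[(y-f_J)h]=\gamma\langle f_J,h\rangle_{\mathcal H}=P_J(g_Jh)+\gamma\langle g_J,h\rangle_{\mathcal H}\qquad(h\in\mathcal H),$$
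and likewise for $P$. They imply
$$\langle f_J-f_\gamma,h\rangle_\gamma=(P_J-P)[(y-f_J)h], \tag{3}$$
$$\langle g_J-g_\gamma,h\rangle_\gamma=(P_J-P)[-g_Jh]+\gamma\langle f_J-f_\gamma,h\rangle_{\mathcal H}, \tag{4}$$
$$\mathcal D=\|\hat f-f_\gamma\|^2-2\langle g_\gamma,\hat f-f_\gamma\rangle_\gamma . \tag{5}$$

*The observable quantities:* Fix $0<\delta\le1/e$ and an integer $k\ge0$, and put
$$t=\log(1/\delta),\qquad \tau=(k+1)\delta^{-1/(k+1)},\qquad \theta=\frac{\eta^2}{64\log(em)}.$$
Here $\eta\in(0,1]$ is an absolute constant, fixed in lemma 3. We always have $\tau\ge\max\{t,k+1\}$, and $\tau\le2et$ if $k=\lfloor t\rfloor$.

Let $K[\mathbf x]$ be the Gram matrix. The *leverage* $H_i\in[0,1]$ is the $i$-th diagonal entry of $K[\mathbf x](K[\mathbf x]+m\gamma I)^{-1}$. Define
$$d=\sum_iH_i,\qquad d_*=\sum_{i:\,H_i>\theta}H_i,\qquad V=\sum_i\big(\hat r(Z_i)^2+\hat g(X_i)^2\big)H_i,$$
$$L=M+\max_{|J|\le k}\big(\|f_J\|_\infty+\|g_J\|_\infty\big),\qquad s^2=P_m(\hat r\hat g)^2-\big(P_m(\hat r\hat g)\big)^2,$$
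$$R=\frac{V+L^2(d_*+\tau)}{m}.$$
The sum $V$ is a relative of the trace in Takeuchi's form of the Akaike criterion. The normal equations give $P_m\hat g^2\le P_m\hat r^2\le M^2$. Hence
$$s\le ML,\qquad V\le L^2d,\qquad R\le L^2(2d+\tau)/m. \tag{6}$$

*Inequalities that we use:* The letter $C$ denotes absolute constants, which may change from line to line. "With high confidence" means with probability at least $1-C\delta$. Let $\sigma_i$ be independent random signs, and for a class $\mathcal Q$ of functions put $\mathfrak R(\mathcal Q)=\mathbb E\sup_{q\in\mathcal Q}|m^{-1}\sum_i\sigma_iq(Z_i)|$. All our classes are separable in the supremum norm. For (A) and (B), see Boucheron *et al* (2013).

(A) Let $S$ be a sum of $m$ independent variables with values in $[0,B]$. Each of the Chernoff bounds $S\ge\frac12\mathbb ES-Bt$ and $S\le2\mathbb ES+Bt$ fails with probability at most $\delta$. If the summands have second moments at most 1, Bennett's inequality gives $\Pr\{S\ge\mathbb ES+u\}\le(em/(uB))^{u/B}$ for $u>0$.

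(B) Suppose $|q|\le B$ and $Pq^2\le\sigma^2$ for all $q\in\mathcal Q$. Symmetrization and contraction give $\mathbb E\sup_q|(P_m-P)q|\le2\mathfrak R(\mathcal Q)$ and $\mathfrak R(\{q^2:q\in\mathcal Q\})\le4B\,\mathfrak R(\mathcal Q)$. By Talagrand's inequality, with probability at least $1-\delta$,
$$\sup_{q\in\mathcal Q}|(P_m-P)q|\le C\big(\mathfrak R(\mathcal Q)+\sigma\sqrt{t/m}+Bt/m\big).$$
For a single function the first term can be omitted (Bernstein's inequality).

(C) (Rudelson 1999.) For fixed vectors $u_1,\dots,u_m$ in a Hilbert space, the operator norm satisfies
$$\mathbb E\Big\|\sum_i\sigma_i\,u_i\otimes u_i\Big\|\le C\sqrt{\log(em)}\,\max_i\|u_i\|\,\Big\|\sum_iu_i\otimes u_i\Big\|^{1/2}.$$
This is the finite dimensional inequality, applied in the span of the vectors.

(D) (Zaitsev 1987; see Berthet & Mason 2006, (1.1).) If $|\zeta|\le B$ and $\zeta(Z_1)$ has variance $s_0^2$, then an extension of the probability space carries a standard normal $W$ such that $|(P_m-P)\zeta-s_0W/\sqrt m|\le CBt/m$ with high confidence.

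## 3. Complexity control via observable quantities

There are two difficulties. The sample need not approximate the norm $\|\cdot\|_\gamma$ when $\gamma$ is small. Also, $f_\gamma$ and $g_\gamma$ may be very large at points the sample never visits. Lemmas 1 and 2 deal with the first difficulty, and lemma 3 with the second.

*Observing the leverage:* Put
$$\ell(x)=\sup\{h(x)^2:\|h\|_\gamma\le1\},\qquad \lambda(x)=\min\{\ell(x)/m,\,1\}.$$
By the Riesz theorem, $h(x)=\sqrt{\ell(x)}\,\langle h,\varphi_x\rangle_\gamma$ for all $h$, where $\|\varphi_x\|_\gamma=1$. If $\ell(x)=0$ we take $\varphi_x=0$ instead.

The next lemma bounds the unknown $\lambda$ by the observed leverages, on average. Its first step is the deletion method of Rödl and Ruciński; see Janson & Ruciński (2004).

**Lemma 1.** *Let $w\ge0$ be a fixed bounded function on $\mathcal Z$. With probability at least $1-2\delta$,*
$$mP(w\lambda)\le16\sum_iw(Z_i)\min\{H_i,\lambda(X_i)\}+48\|w\|_\infty t .$$

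*Proof.* We may assume that $\|w\|_\infty=1$ and $\mu:=mP(w\lambda)>0$. Write $w_i=w(Z_i)$ and $\lambda_i=\lambda(X_i)$. For $i\ne j$ let $a_{ij}=w_i\lambda_i\varphi_{X_i}(X_j)^2/m$. Since $P\varphi_x^2\le1$, we have $\mathbb E\sum_{i\ne j}a_{ij}\le\mu$.

Let $\nu=\lceil t\rceil$, and let $\Pi$ be the sum of $a_{i_1j_1}\cdots a_{i_\nu j_\nu}$ over all sequences of $2\nu$ distinct indices. Independence gives $\mathbb E\Pi\le\mu^\nu$, so $\Pi\le(e\mu)^\nu$ with probability at least $1-\delta$. On this event there is a set $I$ with
$$|I|\le2(\nu-1)\le2t,\qquad\sum_{i,j\notin I,\ i\ne j}a_{ij}\le e\mu .$$
Indeed, if there were none, summing over one pair at a time, starting with the last, would give $\Pi>(e\mu)^\nu$. By (A), outside a further event of probability $\delta$, we also have $\sum_{i\notin I}w_i\lambda_i\ge\mu/2-3t$.

Let $T_I=m^{-1}\sum_{i\notin I}K_{X_i}\otimes K_{X_i}$, an operator on $(\mathcal H,\langle\cdot,\cdot\rangle_{\mathcal H})$. For $i\notin I$ put
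$$H_i^I=\frac1m\langle K_{X_i},(T_I+\gamma)^{-1}K_{X_i}\rangle_{\mathcal H}=\sup_{h\ne0}\frac{h(X_i)^2/m}{P_Ih^2+\gamma\|h\|_{\mathcal H}^2}. \tag{7}$$
Then $H_i^I\ge H_i^\emptyset=H_i$. Moreover, since $T_I\le T_\emptyset$,
$$\sum_{i\notin I}H_i^I=\operatorname{tr}\,T_I(T_I+\gamma)^{-1}\le\operatorname{tr}\,T_\emptyset(T_\emptyset+\gamma)^{-1}=\sum_iH_i.$$
Therefore $\sum_{i\notin I}(H_i^I-H_i)\le|I|\le2t$.

Take $h=\varphi_{X_i}$ in (7), and put $U_i=m^{-1}\sum_{j\notin I,\,j\ne i}\varphi_{X_i}(X_j)^2$. The denominator is at most $\ell(X_i)/m+U_i+1$. Thus
$$\min\{H_i^I,\lambda_i\}\ge\frac{\lambda_i}{2+U_i}\ge\lambda_i\,\frac{14-U_i}{64},$$
which is trivially true also when $\ell(X_i)=0$. Multiply by $w_i$, sum, and replace $H_i^I$ by $H_i$. This gives
$$\sum_{i\notin I}w_i\min\{H_i,\lambda_i\}\ge\frac{14(\mu/2-3t)-e\mu}{64}-2t\ge\frac\mu{16}-3t.\qquad\blacksquare$$

Divide the inputs into $\mathcal X_0=\{x:\ell(x)/m\le64\theta\}$ and its complement $\mathcal X_1$. Define the deterministic quantities
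$$b=P(\lambda\mathbf 1_{\mathcal X_1}),\qquad\varepsilon=\eta^{-1}\sqrt{b+\tau/m},$$
$$\|h\|_*=\|h\|_\gamma+\varepsilon\|h\|_\infty,\qquad v(\psi)^2=P(\psi^2\lambda\mathbf 1_{\mathcal X_0}).$$
If $X_i\in\mathcal X_1$ and $H_i\le\theta$, then $H_i\le\lambda(X_i)/64$. So lemma 1 with $w=\mathbf 1_{\mathcal X_1}$, together with (A), gives $mb\le16d_*+\frac14(2mb+t)+48t$. Thus, with high confidence,
$$mb\le32d_*+98t. \tag{8}$$

*Uniform deviations:* The next lemma is a localized Rademacher estimate in the manner of Bartlett *et al* (2005), with a separate treatment of $\mathcal X_0$.

**Lemma 2.** *Let $\psi$ be a fixed bounded function on $\mathcal Z$. With probability at least $1-2\delta$, for all $h\in\mathcal H$ and all $|J|\le k$,*
$$|(P_J-P)(\psi h)|\le C\big(v(\psi)+\eta\varepsilon\|\psi\|_\infty\big)\|h\|_*, \tag{9}$$
$$|(P_J-P)h^2|\le C\eta\|h\|_*^2 . \tag{10}$$
*The constants do not depend on $\eta$.*

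*Proof.* By homogeneity we may let $h$ range over $\{\|h\|_*\le1\}$, so that $\|h\|_\gamma\le1$ and $\|h\|_\infty\le1/\varepsilon$. Note that $b$, $t/m$ and $k/m$ are all at most $\eta^2\varepsilon^2$.

If $\chi$ vanishes where $\ell>m$, then
$$\mathfrak R(\{\chi h\})\le\mathbb E\Big\|\frac1m\sum_i\sigma_i\chi(Z_i)\sqrt{\ell(X_i)}\,\varphi_{X_i}\Big\|_\gamma\le\sqrt{P(\chi^2\lambda)}.$$
The set where $\ell>m$ has probability at most $b$. Hence
$$\mathfrak R(\{\psi h\})\le v(\psi)+\|\psi\|_\infty(\sqrt b+b/\varepsilon)\le v(\psi)+2\eta\varepsilon\|\psi\|_\infty. \tag{11}$$
Apply (B) with $\sigma=\|\psi\|_\infty$ and $B=\|\psi\|_\infty/\varepsilon$. Replacing $P_m$ by $P_J$ costs at most $Bk/m$. This proves (9).

For (10), contraction and (11) with $\psi=\mathbf 1_{\mathcal X_1}$ give $\mathfrak R(\{h^2\mathbf 1_{\mathcal X_1}\})\le8\eta$. On $\mathcal X_0$ we use the vectors $u_i=\mathbf 1_{\mathcal X_0}(X_i)\sqrt{\ell(X_i)/m}\,\varphi_{X_i}$ in $(\mathcal H,\langle\cdot,\cdot\rangle_\gamma)$. They satisfy
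$$\|u_i\|_\gamma^2\le\eta^2/\log(em),\qquad\Big\|\mathbb E\sum_iu_i\otimes u_i\Big\|\le1.$$
Let $\mathfrak r=\mathbb E\|\sum_i\sigma_iu_i\otimes u_i\|$, which bounds $\mathfrak R(\{h^2\mathbf 1_{\mathcal X_0}\})$. By (C), Jensen's inequality and symmetrization, $\mathfrak r\le C\eta(1+2\mathfrak r)^{1/2}$. So $\mathfrak r\le C\eta$.

Thus $\mathfrak R(\{h^2\})\le C\eta$. Apply (B) with $\sigma=1/\varepsilon$ and $B=1/\varepsilon^2$, and pass to $P_J$ as before. ■

*Bounded fits have a bounded centre:* For $p\in\mathcal H$ define
$$p_0=\arg\min_{q\in\mathcal H}\big\{\|q-p\|_\gamma^2+\varepsilon^2\|q\|_\infty^2\big\}.$$
The objective is continuous and strongly convex, so $p_0$ exists and is unique. Moving from $p_0$ towards $q$, and using convexity of the second term, we get
$$2\langle p-p_0,q-p_0\rangle_\gamma\le\varepsilon^2\big(\|q\|_\infty^2-\|p_0\|_\infty^2\big)\qquad(q\in\mathcal H). \tag{12}$$
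The negative term in (12) lets us bound the deterministic number $\|p_0\|_\infty$ by observed quantities.

**Lemma 3.** *The absolute constant $\eta$ can be chosen so that the following holds. Fix $p\in\mathcal H$ and a function $\xi$ on $\mathcal Z$ with $|\xi|\le M$, and put $\psi=\xi-p_0$. Suppose that a random number $\beta\ge0$ and random functions $p_J\in\mathcal H$, $|J|\le k$, satisfy $M+\|p_J\|_\infty\le L$ and*
$$\big|\langle p_J-p,h\rangle_\gamma-(P_J-P)[(\xi-p_J)h]\big|\le\beta\|h\|_\gamma\qquad(h\in\mathcal H). \tag{13}$$
*Put $\hat v^2=m^{-1}\sum_i(\xi-p_\emptyset)(Z_i)^2H_i$. Then, with high confidence,*
$$\max_{|J|\le k}\|p_J-p_0\|_*+\varepsilon\|\psi\|_\infty+v(\psi)+\|p-p_0\|_\gamma\le C(\hat v+\varepsilon L+\beta).$$

*Proof.* Put $u_J=p_J-p_0$ and
$$\Lambda=\max_{|J|\le k}\|u_J\|_\gamma+\varepsilon\|p_0\|_\infty+\varepsilon L.$$
Then $\|u_J\|_*\le\Lambda$ and $\varepsilon\|\psi\|_\infty\le\Lambda$. The function $\psi$ is deterministic, so we may work on the events of lemma 2 for $\psi$ and of lemma 1 for $w=\psi^2\mathbf 1_{\mathcal X_0}$. By (10), $P_mu_J^2\le C\Lambda^2$.

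We first bound $\Lambda$. Write $\|u_J\|_\gamma^2=\langle p_J-p,u_J\rangle_\gamma+\langle p-p_0,u_J\rangle_\gamma$. Since $\xi-p_J=\psi-u_J$, inequalities (12), (13), (9) and (10) give
$$\begin{aligned}\|u_J\|_\gamma^2+\tfrac12\varepsilon^2\|p_0\|_\infty^2&\le(P_J-P)(\psi u_J-u_J^2)+\beta\Lambda+\tfrac12\varepsilon^2L^2\\&\le C\big(v(\psi)+\eta\Lambda+\beta+\varepsilon L\big)\Lambda.\end{aligned}$$
Maximizing over $J$, we obtain $\Lambda\le C(v(\psi)+\eta\Lambda+\beta+\varepsilon L)$. Next, $\psi^2\le2(\xi-p_\emptyset)^2+2u_\emptyset^2$, and $\lambda\le\eta^2$ on $\mathcal X_0$. So lemma 1 gives
$$v(\psi)^2\le32\hat v^2+32\eta^2P_mu_\emptyset^2+48\|\psi\|_\infty^2t/m\le32\hat v^2+C\eta^2\Lambda^2 .$$
Therefore $\Lambda\le C(\hat v+\beta+\varepsilon L)+C\eta\Lambda$.

No constant so far depends on $\eta$. We now fix $\eta$ so that $C\eta\le1/8$, both here and in (10). Then $\Lambda+v(\psi)\le C(\hat v+\beta+\varepsilon L)$.

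It remains to bound $\|p-p_0\|_\gamma$, which we may assume is nonzero. This is the step that needs the deletions. The function $h=(p-p_0)/\|p-p_0\|_\gamma$ is deterministic, and $Ph^2\le1$. For any $|J|\le k$, (13) gives
$$\|p-p_0\|_\gamma=\langle u_J,h\rangle_\gamma-\langle p_J-p,h\rangle_\gamma\le\Lambda+\beta+\big|(P_J-P)[(\xi-p_J)h]\big|. \tag{14}$$
Put $\omega_1=\sqrt{m/\tau}$ and $\omega_2=2\sqrt{m\tau}/(k+1)\ge\omega_1$. Let
$$h_1=h\mathbf 1_{\{|h|\le\omega_1\}},\qquad h_2=h\mathbf 1_{\{\omega_1<|h|\le\omega_2\}},\qquad J=\{i:|h(X_i)|>\omega_2\}.$$
By Chebyshev's inequality and a union bound,
$$\Pr\{|J|>k\}\le\binom m{k+1}\omega_2^{-2(k+1)}\le\Big(\frac{e(k+1)}{4\tau}\Big)^{k+1}\le\delta.$$
So this $J$ may be used in (14), with high confidence.

We have $P|h-h_1|\le1/\omega_1=\sqrt{\tau/m}$. Apply Bennett's inequality to $\sum_i|h_2(X_i)|$ with $B=\omega_2$ and $u=2\sqrt{m\tau}$. Its failure probability is again $(e(k+1)/(4\tau))^{k+1}\le\delta$, and it gives
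$$P_J|h-h_1|=P_m|h_2|\le3\sqrt{\tau/m}.$$
Since $|\xi-p_J|\le L$, the part $h-h_1$ contributes at most $4L\sqrt{\tau/m}\le4\Lambda$ to (14).

For the part $h_1$, write $\xi-p_J=\psi-u_J$. With high confidence, Bernstein's inequality gives
$$|(P_J-P)(\psi h_1)|\le C\|\psi\|_\infty\big(\sqrt{t/m}+\omega_1(t+k)/m\big)\le C\Lambda,$$
and (A) gives $P_mh_1^2\le2+\omega_1^2t/m\le3$. By the Cauchy–Schwarz inequality,
$$|(P_J-P)(u_Jh_1)|\le(3P_mu_J^2)^{1/2}+\|u_J\|\le C\Lambda.$$
Hence $\|p-p_0\|_\gamma\le C\Lambda+\beta$. ■

*Expanding the sample error:* All statements in this derivation hold with high confidence. By (8), $\varepsilon L\le C\sqrt R$.

Apply lemma 3 to (3), with $p=f_\gamma$, $\xi=y$ and $\beta=0$. Call the centre $f_0$, and put $r_0=y-f_0$. Since $\hat v^2\le V/m$, we obtain
$$\max_{|J|\le k}\|f_J-f_0\|_*+\|f_\gamma-f_0\|_\gamma+\varepsilon\|r_0\|_\infty+v(r_0)\le C\sqrt R. \tag{15}$$
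Now apply it to (4), with $p=g_\gamma$, $\xi=0$ and $\beta=\max_J\|f_J-f_\gamma\|_\gamma\le C\sqrt R$. Calling the centre $g_0$, we obtain
$$\max_{|J|\le k}\|g_J-g_0\|_*+\|g_\gamma-g_0\|_\gamma+\varepsilon\|g_0\|_\infty+v(g_0)\le C\sqrt R. \tag{16}$$

Put $\Delta=\hat f-f_\gamma$ and $\zeta=-r_0g_0$. Equation (5), together with (3) for $h=g_0$, gives the identity
$$\mathcal D-2(P_m-P)\zeta=\|\Delta\|^2-2\langle g_\gamma-g_0,\Delta\rangle_\gamma+2(P_m-P)[g_0(\hat f-f_0)].$$
By (15) and (16), the first two terms on the right are at most $CR$ in absolute value. So is the third, by (9) with $\psi=g_0$.

The function $\zeta$ is deterministic, and $B:=\|\zeta\|_\infty\le CR/\varepsilon^2$. Let $s_0^2$ be its variance. As $t/m\le\varepsilon^2$, (D) supplies a standard normal $W$ with
$$|\mathcal D-2s_0W/\sqrt m|\le CR. \tag{17}$$

Finally, we replace $s_0$ by $s$. Let $s_1$ be the empirical standard deviation of $\zeta$, and let $\bar\zeta=\zeta-P\zeta$. Bernstein's inequality gives
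$$|P_m\bar\zeta^2-s_0^2|\le C\big(Bs_0\sqrt{t/m}+B^2t/m\big),$$
and hence $|(P_m\bar\zeta^2)^{1/2}-s_0|\le CB\sqrt{t/m}$. Hoeffding's inequality gives $|P_m\bar\zeta|\le CB\sqrt{t/m}$. Thus $|s_1-s_0|\le CB\sqrt{t/m}\le CR/\varepsilon$.

Also, $\hat r\hat g-r_0g_0=\hat r(\hat g-g_0)-g_0(\hat f-f_0)$. Standard deviation is a seminorm, so (10), (15) and (16) give
$$|s-s_1|\le C(L+\|g_0\|_\infty)\sqrt R\le CR/\varepsilon .$$
Since $\Pr\{|W|>\sqrt{2t}\}\le\delta$, replacing $s_0$ by $s$ in (17) costs at most $CR$.

The total failure probability is at most $C\delta$. Running the argument with $\delta/C$ and the same $k$ multiplies $\tau$, and hence $R$, by at most $C$. We have proved our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every Mercer kernel, every distribution with $|Y|\le M$, and all $m\ge1$, $\gamma>0$, $k\ge0$ and $0<\delta\le1/e$, there is a standard normal variable $W$, on an extension of the probability space, such that with confidence $1-\delta$,*
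$$\Big|\mathcal E(\hat f)-\mathcal E(f_\gamma)-\frac{2s}{\sqrt m}W\Big|\le CR\qquad\text{and}\qquad\|\hat f-f_\gamma\|_\gamma^2\le CR. \tag{18}$$
*In particular, for every $z\ge0$, the sample error satisfies*
$$\Pr\Big\{|\mathcal D|\le\frac{2zs}{\sqrt m}+CR\Big\}\ge\Pr\{|W|\le z\}-\delta,$$
$$\Pr\Big\{|\mathcal D|\ge\frac{2zs}{\sqrt m}-CR\Big\}\ge\Pr\{|W|\ge z\}-\delta .$$

The last inequality shows that the leading term is attained, up to the remainder, for each individual distribution.

*Choosing the complexity:* The rule of Cucker & Smale (2002) and Jalnapurkar (2006) needs a prior bound on the approximation error. The remainder $R$ can instead be used as a penalty, in the spirit of the Akaike criterion.

**Corollary 1.** *There is an absolute constant $C_1$ such that the following holds. Let $\Gamma\subset(0,\infty)$ be finite, and compute the fits $\hat f_\gamma$ and the remainders $R(\gamma)$ with $\delta/|\Gamma|$ in place of $\delta$. If $\hat\gamma$ minimizes $\mathcal E_{\mathbf Z}(\hat f_\gamma)+C_1R(\gamma)$ over $\Gamma$, then with high confidence*
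$$\|\hat f_{\hat\gamma}-f_\rho\|^2\le\min_{\gamma\in\Gamma}\{2A(\gamma)+CR(\gamma)\}.$$

*Proof.* Fix $\gamma$, and put $F(\gamma)=\|\hat f-f_\rho\|^2$ and $u=\hat f-f_0$. We have
$$\hat r^2-(y-f_\rho)^2=(u^2-2r_0u)+(f_\rho-f_0)(r_0+y-f_\rho).$$
Apply $P_m-P$. The first bracket contributes at most $CR$, by lemma 2 and (15). Both factors of the last product are deterministic and bounded by $\|r_0\|_\infty+2M\le C\sqrt R/\varepsilon$. By Bernstein's inequality, the product contributes at most $C(\sqrt R\,\|f_0-f_\rho\|+R)$. Since $\|f_0-f_\rho\|\le\sqrt{F(\gamma)}+C\sqrt R$, there is an absolute $C_1$ with
$$|\mathcal E_{\mathbf Z}(\hat f_\gamma)-\mathcal E_{\mathbf Z}(f_\rho)-F(\gamma)|\le\tfrac14F(\gamma)+C_1R(\gamma).$$
Take a union bound over $\Gamma$. The definition of $\hat\gamma$ then gives $\frac34F(\hat\gamma)\le\frac54F(\gamma)+2C_1R(\gamma)$ for every $\gamma\in\Gamma$. Finally, $F(\gamma)\le\frac65A(\gamma)+CR(\gamma)$ by (18). ■

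### 3.1 *Ridge regression: each term is needed*

Let $\mathcal H$ be the linear functions on a compact subset of $\mathbb R^n$, with the Euclidean norm on coefficients. Let $M=1$, let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and take $\mathcal X$ to be the support of the inputs. Fix $k$.

If the first inequality in (18) held with a smaller remainder $R'$, then
$$|\mathcal D|\le2s\sqrt{2t/m}+CR' \tag{19}$$
would hold with probability at least $1-2\delta$. We test (19) on three examples. The harm done to least squares by rare inputs of high leverage was also exploited by Vaškevičius & Zhivotovskiy (2023).

*The term $V$ cannot be dropped:* Let $X$ be uniform on the basis, let $Y$ be an independent random sign, and let $\gamma=1/n$. Then $f_\gamma=0$ and $\mathcal D=\|\hat f\|^2$. Let $m\to\infty$. By the central limit theorem, $m\mathcal D$ converges in law to $\chi_n^2/4$. Also $L\to1$ in probability, and $d_*=0$ eventually because $H_i\le n/m$.

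Since $|\hat g|\le|\hat f|$ on $\mathcal X$, we have $s^2\le L^2P_m\hat f^2=(1+o_P(1))\mathcal D$. For large $n$, therefore, $m(\mathcal D-2s\sqrt{2t/m})$ is of order $n$ with probability close to 1. In contrast, $L^2(d_*+\tau)\to\tau$, which does not depend on $n$.

*The term $L^2d_*$ cannot be dropped:* Let $m\ge2n$. Put mass $1/m$ on each $(\mathbf e_j,0)$ and mass $1/n-1/m$ on each $(a\mathbf e_j,1)$. Take $\gamma=a^4$ and let $a\to0$. If the retained sample has $\alpha_j$ inputs at $a\mathbf e_j$ and $\alpha_j'$ at $\mathbf e_j$, then
$$f_J(\mathbf e_j)=\frac{\alpha_ja}{\alpha_ja^2+\alpha_j'+m\gamma},\qquad g_J(\mathbf e_j)=\frac{m\gamma\,f_J(\mathbf e_j)}{\alpha_ja^2+\alpha_j'+m\gamma}. \tag{20}$$
Hence $L\le1+1/a+ma$ and $s\le ma$. Also $V\le2m$, $d_*\le n$ and $\mathcal E(f_\gamma)\le1$.

Let $q=(1-1/m)^m\in[1/4,1/e]$. For each $j$, the full sample has $\alpha_j\ge1$ and $\alpha_j'=0$ with probability $q-(1-1/n)^m\ge q-q^2\ge3/16$. So, with probability at least $1/16$, there are at least $n/8$ such indices. Each contributes $(1+o(1))/(ma^2)$ to $\mathcal E(\hat f)$, and thus
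$$\mathcal D\ge(1-o(1))\,\frac{n}{8ma^2}\ge(1-o(1))\,\frac{L^2n}{8m}.$$
For $\delta<1/32$ and $n$ much larger than $\tau$, the other terms in (19) cannot account for this.

*The power of $\delta$ in $\tau$ is optimal:* Let $n=1$, $0<u\le1/40$ and $\gamma=u/m$. Put mass $\gamma$ on $(1,0)$ and the rest on $(\sqrt\gamma,1)$. Comparison with $f(x)=x/(3\sqrt\gamma)$ gives $\mathcal E(f_\gamma)\le2/3$.

Set $\delta=u^{k+1}/(4(k+1)!)$. By the Poisson limit, for large $m$ the point $(1,0)$ occurs exactly $k+1$ times with probability greater than $2\delta$. On this event one copy survives every deletion of $k$ observations. Formula (20) with $a=\sqrt\gamma$ then gives $0\le g_J(1)\le f_J(1)\le\sqrt{mu}$.

For large $m$ it follows that $L^2/m\le5u$. Also $\hat f(\sqrt\gamma)\le u$, so
$$\mathcal D\ge(1-\gamma)(1-u)^2-\tfrac23\ge\tfrac14.$$
By (6), $s\sqrt{t/m}\le\sqrt{5ut}$ and $(V+L^2d_*)/m\le10u$. Both tend to zero with $u$. So any function of $k$ and $\delta$ that can replace $\tau$ is at least a constant times $1/u$ for small $u$. That is, it is at least $c_k\delta^{-1/(k+1)}$ for some $c_k>0$.

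### 3.2 *Reproducing kernel Hilbert spaces: deterministic bounds*

In this subsection $k=\lfloor t\rfloor$, so that $\tau\le2et$.

*Covering numbers:* Let $\mathcal N(r)$ be the number of supremum norm balls of radius $r$ needed to cover the unit ball of $\mathcal H$. Let $n(u)$ count the eigenvalues of $K[\mathbf x]/m$ that exceed $u$.

The map $h\mapsto(h(X_i)/\sqrt m)_i$ is 1-Lipschitz from the supremum norm to the Euclidean norm. It sends the unit ball onto an ellipsoid that contains an $n(u)$-dimensional ball of radius $\sqrt u$. Comparing volumes gives $2^{n(u)}\le\mathcal N(\sqrt u/2)$. Therefore
$$d=\int_0^\infty\frac{n(\gamma u)}{(1+u)^2}\,du\le\bar d(\gamma):=\int_0^\infty\frac{\log_2\mathcal N(\sqrt{\gamma u}/2)}{(1+u)^2}\,du .$$
Theorem 1 with $z=\sqrt{2t}$, together with (6), now gives the counterpart of (1).

**Corollary 2.** *For all $m$ and $\gamma$, with confidence $1-2\delta$,*
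$$|\mathcal D|\le2ML\sqrt{\frac{2t}m}+CL^2\,\frac{\bar d(\gamma)+t}m .$$

For example, take $K(x,x')=e^{-|x-x'|}$ on $[0,1]$. Its norm is
$$\|f\|_{\mathcal H}^2=\tfrac12\Big(f(0)^2+f(1)^2+\int_0^1(f^2+f'^2)\,dx\Big).$$
Truncating a function to a symmetric interval containing the data increases neither this norm nor the empirical error. By uniqueness of the minimizers, $\|f_J\|_\infty\le M$ and $\|g_J\|_\infty\le2M$, so $L\le4M$.

Birman & Solomjak (1967) give $\log\mathcal N(r)\le C/r$ for this Sobolev ball, whence $\bar d(\gamma)\le C\gamma^{-1/2}$. Thus for every distribution, every $\gamma>0$ and $t\le m$, with confidence $1-2\delta$,
$$|\mathcal D|\le CM^2\Big(\sqrt{\frac tm}+\frac1{m\sqrt\gamma}\Big).$$
The order $m^{-1/2}$ therefore persists down to $\gamma=1/m$.

*Bounded leverage:* We finally consider the regime of bounded leverage, studied by Hsu *et al* (2014). There the observable remainder is no larger, up to a constant, than its population version. Put $\bar\ell=\sup_x\ell(x)$ and
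$$L_\gamma=M+\|f_\gamma\|_\infty+\|g_\gamma\|_\infty,\qquad V_\gamma=P\big[((y-f_\gamma)^2+g_\gamma^2)\,\ell\big],\qquad R_\gamma=\frac{V_\gamma+L_\gamma^2t}m.$$
Note that $V_\gamma\le L_\gamma^2P\ell$, and that $P\ell$ is the usual effective dimension.

**Corollary 3.** *There is an absolute constant $C_2$ such that, if $m\ge C_2\bar\ell\log(m/\delta)$, then with high confidence $R\le CR_\gamma$ and*
$$|\mathcal D|\le C\Big(L_\gamma\sqrt{\frac{A(\gamma)\,t}m}+R_\gamma\Big).$$

*Proof.* For large $C_2$ we have $\mathcal X_1=\emptyset$ and $\varepsilon^2\bar\ell\le1$. Hence $\|h\|_*\le2\|h\|_\gamma$, and (10) gives $|(P_m-P)h^2|\le\frac12\|h\|_\gamma^2$. By (7), $H_i\le2\ell(X_i)/m\le\theta$, so $d_*=0$.

From (15), (16) and (A),
$$L\le L_\gamma+C\sqrt{\bar\ell R},\qquad V\le8V_\gamma+4L_\gamma^2\bar\ell t/m+C\bar\ell R .$$
Thus $R\le CR_\gamma+C(\bar\ell t/m)R$. For large $C_2$ the last term can be absorbed, which proves the first claim.

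Next, $\|g_\gamma\|_\gamma^2=P[(f_\rho-f_\gamma)g_\gamma]$, so $\|g_\gamma\|_\gamma^2\le A(\gamma)$. Writing $\hat r\hat g=(y-f_\gamma)\hat g-(\hat f-f_\gamma)\hat g$, we get
$$s\le CL_\gamma\sqrt{A(\gamma)}+C(L+L_\gamma)\sqrt R .$$
Since $(L+L_\gamma)\sqrt{t/m}\le\sqrt R+\sqrt{R_\gamma}$, theorem 1 with $z=\sqrt{2t}$ completes the proof. ■

When $L_\gamma$ is of order $M$, the first term is smaller than the one obtained from (2) by the square root of the effective dimension.

The capacity-free rate follows as well. With $\kappa^2=\sup_xK(x,x)$ we have $\bar\ell\le\kappa^2/\gamma$, $A(\gamma)\le M^2$, $L_\gamma\le M(1+2\kappa/\sqrt\gamma)$ and $V_\gamma\le2M^2\kappa^2/\gamma$. So $|\mathcal D|\le CM^2\kappa\sqrt{t/(m\gamma)}$ with high confidence whenever $C_2\kappa^2\log(m/\delta)/m\le\gamma\le\kappa^2$.

## 4. Conclusions and open questions

With bounded outputs, the sample determines the scale of the normal part of the sample error and bounds everything else, at any level of regularization. The same remainder serves as a penalty for choosing $\gamma$. Three questions remain.

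*Constants:* The leading constant is exact, but we have not evaluated the absolute constants $\eta$ and $C$. When the approximation error is very small, the remainder dominates and theorem 1 gives only an upper bound. Under further assumptions, finer descriptions of that regime exist (Hsu *et al* 2014; Misiakiewicz & Saeed 2024). It is open whether its exact second-order term can be observed without such assumptions.

*Computation:* For $k=0$, the quantity $L$ requires two fits. Logarithmic dependence on $\delta$ requires a maximum over many deletions, although any upper bound on that maximum may be substituted. By §3.1, a remainder of our form cannot have logarithmic dependence on $\delta$ with a fixed $k$. A different and cheaper statistic might.

*Other losses:* Identities (3)–(5) are specific to the square loss. An analogue for support vector machines would need a substitute for the residual fit $\hat g$.

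## References

Bartlett P L, Bousquet O, Mendelson S 2005 Local Rademacher complexities. *Ann. Stat.* 33: 1497–1537

Berthet P, Mason D M 2006 Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* 51: 155–172

Birman M S, Solomjak M Z 1967 Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sb.* 2: 295–317

Blanchard G, Mathé P, Mücke N 2019 Lepskii principle in supervised learning. arXiv:1905.10764

Boucheron S, Lugosi G, Massart P 2013 *Concentration inequalities* (Oxford: University Press)

Caponnetto A, De Vito E 2007 Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7: 331–368

Cucker F, Smale S 2002 Best choices for regularization parameters in learning theory: On the bias-variance problem. *Found. Comput. Math.* 2: 413–428

Fischer S, Steinwart I 2020 Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* 21(205): 1–38

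Hsu D, Kakade S M, Zhang T 2014 Random design analysis of ridge regression. *Found. Comput. Math.* 14: 569–600

Jalnapurkar S M 2006 Complexity control in statistical learning. *Sādhanā* 31: 155–171

Janson S, Ruciński A 2004 The deletion method for upper tail estimates. *Combinatorica* 24: 615–640

Misiakiewicz T, Saeed B 2024 A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938

Rudelson M 1999 Random vectors in the isotropic position. *J. Funct. Anal.* 164: 60–72

Saumard A 2012 Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. *Electron. J. Stat.* 6: 579–655

Singh R, Vijaykumar S 2023 Kernel ridge regression inference. arXiv:2302.06578

Smale S, Zhou D-X 2007 Learning theory estimates via integral operators and their approximations. *Constr. Approx.* 26: 153–172

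Steinwart I, Hush D, Scovel C 2009 Optimal rates for regularized least squares regression. *Proc. 22nd Conf. on Learning Theory* 79–93

Vaškevičius T, Zhivotovskiy N 2023 Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29: 473–495

Zaitsev A Yu 1987 On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Relat. Fields* 74: 535–566
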